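# How much threshold harvesting loses when the cost of effort fluctuates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted harvesting of a Verhulst–Pearl population exposed to white noise, seasons and Markovian switching. The effort is bounded, the catch is proportional to effort and stock, and a unit of effort costs $c(t,k)$ at time $t$ in regime $k$. Let $Q$ be the generator of the switching and $\delta$ the discount rate. For continuously differentiable costs, we show that a threshold strategy is optimal for every population, price and effort bound if and only if $\partial_tc+Qc\le\delta c$. If this inequality fails at one point, there are seasonal populations whose optimal harvest approximates any prescribed finite pattern of bands above the break-even levels.

We then measure the loss. If $R=\sup c/\inf c$, the optimal value is at most $1+\ln R$ times the best value of a threshold strategy. We construct persistent populations for which the ratio is at least $1+2e^{-2}\ln R-\varepsilon$. For costs taking $n$ values, the supremum of the ratio is exactly $n$. The lower bounds hold with a constant price and against thresholds that depend on the time, the regime and the initial condition. They need white noise and only one of the other two kinds of fluctuation.

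## 1. Introduction

The simplest way to manage a renewable resource is to leave it alone below some population size and to harvest at full capacity above it. Such *threshold* strategies are optimal in many one-dimensional diffusion models; see Lungu & Øksendal (1997), Alvarez & Shepp (1998) and Hening et al. (2019). Ekström et al. (2026) recently proved this for the long-run yield when the harvesting capacity depends on the stock. In discrete time, Reed (1979) obtained a threshold theorem that allows stock-dependent costs, for independent shocks and fixed economic parameters.

Less is known when the environment has a state of its own. Song et al. (2011) treat harvesting under regime switching, and Carson et al. (2009) study cyclical growth. Hening, Tran & Ungureanu (2021), referred to below as HTU, combine white noise, seasons and switching, and let prices and costs fluctuate too. Their computations suggest that the threshold form is lost when the cost is convex in the control, and kept when it is linear or concave. Their Conjecture 4.1 formulates this for the model in which the control is the catch itself.

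We ask how far this principle extends to the *variable effort* model of HTU (Section 3.1), in which the control is the fraction of the stock caught per unit time. If the control is the catch, a linear cost can be absorbed into the price. If the control is the effort it cannot, and one obtains the Gordon–Schaefer model of fisheries economics. Clark & Munro (1975) analyzed its deterministic version with time-dependent prices and costs. We do not address the conjecture in the catch formulation.

Even when no threshold strategy is optimal, a manager may want to use one if little is lost. Sethi et al. (2005) computed such losses numerically for imperfectly observed stocks. We know of no earlier worst-case bounds for the loss caused by fluctuating costs.

For Verhulst–Pearl growth, bounded effort and a cost linear in the effort, our contributions are these.

1. We find the exact condition on a $C^1$ cost under which threshold strategies are always optimal.
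2. When the condition fails, we construct populations whose optimal harvest approximates any given finite pattern of bands above the break-even levels.
3. We prove that threshold strategies can earn an arbitrarily small share of the optimum. The worst case is logarithmic in the range of the cost, and we find it exactly in terms of the number of cost values.

Section 2 contains the model and the theorems. Section 3 treats concave costs, stocking and monotone strategies. Section 4 gives two examples and Section 5 a discussion. The proofs are in the appendices.

## 2. Model and Results

Let $\alpha(\cdot)$ be an irreducible Markov chain on $\mathcal M=\{1,\dots,m_0\}$ with generator $Q=(q_{kj})$ and stationary distribution $\nu$. Let $w(\cdot)$ be an independent Brownian motion. A *strategy* is a progressively measurable process $U$ with values in $[0,M]$, where $0<M<\infty$. The population obeys

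$$dX(t)=X(t)\big[\mu(t,\alpha(t))-\kappa(t,\alpha(t))X(t)-U(t)\big]dt+\sigma(t,\alpha(t))X(t)\,dw(t).\tag{2.1}$$

Given a discount rate $\delta>0$ and initial conditions $X(t)=x>0$, $\alpha(t)=k$, put

$$J(t,x,k,U)=\mathbb E\int_t^\infty e^{-\delta(s-t)}\big[P(s,\alpha(s))X(s)-c(s,\alpha(s))\big]U(s)\,ds,\qquad V=\sup_UJ.$$

Here $P$ is the price and $c$ the cost of effort. The following is assumed throughout.

**Assumption 2.1.** *The functions $\mu,\kappa,\sigma,P,c$ are bounded, measurable and $T$-periodic in time. Moreover $P\ge0$, the functions $\kappa,\sigma,c$ are bounded below by positive constants, and $\sigma$ is continuous.*

We write $\underline c=\inf c$ and $\bar c=\sup c$. The model is called *persistent* if its stochastic growth rate is positive:

$$\sum_k\nu_k\int_0^T\Big(\mu(t,k)-\frac{\sigma^2(t,k)}2\Big)dt>0.$$

A *threshold strategy* has the form

$$U(s)=M\,\mathbf 1\{X(s)>\theta(s,\alpha(s))\}$$

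for a Borel function $\theta:\mathbb R\times\mathcal M\to[0,\infty]$, which need not be periodic. Let $V_{\rm th}(t,x,k)$ be the supremum of $J(t,x,k,U)$ over these strategies. Thus the threshold may be tailored to the initial condition.

### 2.1. When threshold strategies are optimal

For a cost that is $C^1$ in time, define

$$\eta(t,k)=\partial_tc(t,k)+\sum_jq_{kj}c(t,j)-\delta c(t,k).$$

**Theorem 2.2.** *Fix $Q,\delta,T,\sigma$ and a cost $c$ that is $C^1$ in time.*

*(a) Suppose $\eta\le0$ everywhere. Then for all $\mu,\kappa,P,M$ the function $x\mapsto V(t,x,k)+c(t,k)\ln x$ is concave, and one $T$-periodic threshold strategy is optimal for all initial conditions.*

*(b) Suppose $\eta>0$ somewhere. Then there are smooth $\mu,\kappa$ and a bound $M$ such that the model with $P\equiv1$ is persistent and no threshold strategy is optimal for all initial conditions. If $\sigma$ and $c$ do not depend on time, $\mu$ and $\kappa$ can be chosen not to depend on time.*

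***Biological interpretation:*** *The condition $\eta\le0$ says that the discounted cost $e^{-\delta t}c(t,\alpha(t))$ is a supermartingale. Growth, competition, noise and price may then fluctuate freely without affecting the threshold form. If effort is expected to become dearer faster than the discount rate, a small stock may be worth catching only today, while a larger one is worth leaving to grow.*

The failure in (b) can take almost any shape. Given numbers $\bar c<b_0<a_1<b_1<\dots<a_n<b_n$, put

$$\mathcal N=(0,b_0]\cup[a_1,b_1]\cup\dots\cup[a_n,b_n],\qquad \xi(x)=\max\{z\in\mathcal N:z\le x\}.$$

The map $\xi$ leaves a stock in $\mathcal N$ untouched and reduces any other stock to the next point of $\mathcal N$ below it. A single threshold corresponds to $n=0$.

**Theorem 2.3.** *Fix $Q,\delta,T,\sigma$ and a $C^1$ cost with $\eta(t_0,k_0)>0$. For every such $\mathcal N$ and every $\varepsilon>0$ there are smooth $\mu,\kappa$, a bound $M$ and a time $t_1\in(t_0,t_0+\varepsilon)$ with the following properties. The model with $P\equiv1$ is persistent. If $b_0\le x\le1/\varepsilon$ and $|x-a_i|\ge\varepsilon$ for all $i$, then every optimal strategy for $(t_0,x,k_0)$ satisfies*

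$$\mathbb P\Big\{\Big|x\exp\Big(-\int_{t_0}^{t_1}U(s)\,ds\Big)-\xi(x)\Big|\ge\varepsilon\Big\}<\varepsilon.$$

### 2.2. The loss from threshold strategies

The next two theorems do not require $c$ to be continuous.

**Theorem 2.4.** *For every model and initial condition,*

$$V\le\big(1+\ln(\bar c/\underline c)\big)V_{\rm th}.$$

*If $c$ takes only the values $c_1<\dots<c_n$, then*

$$V\le\Big(n-\sum_{i=2}^n\frac{c_{i-1}}{c_i}\Big)V_{\rm th}\le nV_{\rm th}.$$

Our main result shows that the logarithm cannot be removed and that the factor $n$ cannot be lowered.

**Theorem 2.5.** *Fix $\delta,T,\varepsilon>0$.*

*(a) For every $R>1$ there are a persistent model with smooth coefficients, $P\equiv1$ and $\bar c/\underline c\le R$, and an initial condition, such that*

$$V>\big(1+2e^{-2}\ln R-\varepsilon\big)V_{\rm th}.$$

*(b) For every $n\ge2$ there are a persistent model with $P\equiv1$ whose cost takes $n$ values, and an initial condition, such that*

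$$V>(n-\varepsilon)V_{\rm th}.$$

*In both parts $\sigma$ is constant. The model can be chosen without switching, or alternatively with coefficients that do not depend on time.*

***Biological interpretation:*** *In these models the noise first spreads the stock over a range of sizes. A series of short fishing seasons follows. Each is more lucrative than the last, but needs a larger stock to break even. The manager should fish small stocks early and save large ones. A threshold strategy that fishes a small stock must spend at least as much effort on every larger stock. In the limit it earns no more than it could from a single season.*

## 3. Extensions

### 3.1. Concave costs and stocking

Let the effort range over $[-M',M]$ with $M'\ge0$, where negative values mean stocking. Replace the cost $cu$ by a bounded, measurable, $T$-periodic function $C(t,k,u)$ that is concave in $u$, and put

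$$c(t,k)=\frac{C(t,k,M)-C(t,k,-M')}{M+M'}.$$

**Proposition 3.1.** *If this $c$ is positive and $C^1$ with $\eta\le0$, it is optimal to use effort $M$ above a threshold $\theta(t,k)$ and effort $-M'$ otherwise.*

The proof is in Appendix B. If $M'=0$ and $C(t,k,0)=0$, the same argument shows that $V$ and $V_{\rm th}$ equal those of the model with linear cost $cu$. In that case Theorem 2.4 also applies, provided $c$ satisfies Assumption 2.1.

### 3.2. Monotone strategies

The proof of Theorem 2.5 uses only one property of threshold strategies: the effort is nondecreasing in the stock. Its bounds therefore hold against all Borel feedback rules $u(t,x,k)\in[0,M]$ that are nondecreasing in $x$. These include constant effort and rules that raise the effort gradually between two reference points.

## 4. Examples

We take $\delta=0.02$, as in the computations of HTU.

### 4.1. Switching costs

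Let $q_{12}=q_{21}=0.1$, again as in HTU, and let the costs be $c(1)\le c(2)$. Then $\eta\le0$ exactly when $c(2)\le1.2\,c(1)$. For any larger ratio and any time-independent noise, there is a two-regime population without seasons for which no threshold strategy is optimal. If $c(2)=1.5\,c(1)$, Theorem 2.4 still guarantees $V_{\rm th}\ge\frac34V$.

### 4.2. Seasonal costs

Let $c(t)=c_0(1+a\sin2\pi t)$ with $0\le a<1$. Then $\eta\le0$ exactly when

$$a\le\frac{\delta}{\sqrt{4\pi^2+\delta^2}}\approx0.0032.$$

A seasonal amplitude of one third of one percent thus permits all the patterns of Theorem 2.3. The loss remains moderate: even for $a=0.1$ we have $V_{\rm th}\ge0.83\,V$.

## 5. Discussion

HTU point to convexity of the cost as the source of non-threshold behavior. In the variable effort model there is a second source, namely the expected growth of the cost. This growth rate decides whether the threshold form is guaranteed, whereas the range of the cost limits the loss. A very complicated optimal strategy may therefore be only slightly better than a threshold.

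Our constructions are worst cases and are not calibrated to a fishery. They use a large effort bound and a phase of severe competition. In Theorem 2.5 the profit comes from rare large stocks, and the version without seasons uses many regimes.

We have not determined the best coefficient of $\ln R$. It lies between $2e^{-2}\approx0.27$ and $1$.

## References

Alvarez, L. H. R. & Shepp, L. A. (1998), Optimal harvesting of stochastically fluctuating populations, *J. Math. Biol.* 37, 155–177.

Carson, R. T., Granger, C. W. J., Jackson, J. B. C. & Schlenker, W. (2009), Fisheries management under cyclical population dynamics, *Environ. Resource Econ.* 42, 379–410.

Clark, C. W. & Munro, G. R. (1975), The economics of fishing and modern capital theory: a simplified approach, *J. Environ. Econ. Manage.* 2, 92–106.

Ekström, E., Mata, D. & Saarinen, H. (2026), Resource extraction from a stochastic population with harvesting quotas, arXiv:2608.17778.

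Goldberg, A. V., Hartline, J. D. & Wright, A. (2001), Competitive auctions and digital goods, *Proc. 12th ACM–SIAM Symposium on Discrete Algorithms*, 735–744.

Hening, A., Nguyen, D. H., Ungureanu, S. C. & Wong, T. K. (2019), Asymptotic harvesting of populations in random environments, *J. Math. Biol.* 78, 293–329.

Hening, A., Tran, K. Q. & Ungureanu, S. C. (2021), The effects of random and seasonal environmental fluctuations on optimal harvesting and stocking, arXiv:2109.13169.

Krylov, N. V. (1980), *Controlled Diffusion Processes*, Springer.

Ladyženskaja, O. A., Solonnikov, V. A. & Ural'ceva, N. N. (1968), *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society.

Lungu, E. M. & Øksendal, B. (1997), Optimal harvesting from a population in a stochastic crowded environment, *Math. Biosci.* 145, 47–75.

Reed, W. J. (1979), Optimal escapement levels in stochastic and deterministic harvesting models, *J. Environ. Econ. Manage.* 6, 350–363.

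Sethi, G., Costello, C., Fisher, A., Hanemann, M. & Karp, L. (2005), Fishery management under multiple uncertainty, *J. Environ. Econ. Manage.* 50, 300–318.

Song, Q., Stockbridge, R. H. & Zhu, C. (2011), On optimal harvesting problems in random environments, *SIAM J. Control Optim.* 49, 859–889.

Spence, M. & Starrett, D. (1975), Most rapid approach paths in accumulation problems, *Internat. Econom. Rev.* 16, 388–403.

Zvonkin, A. K. (1974), A transformation of the phase space of a diffusion process that removes the drift, *Math. USSR-Sb.* 22, 129–149.

## Appendix A. Preliminaries

Inside time integrals, coefficients are evaluated along $(s,\alpha(s))$. The letter $K$ denotes constants that may change from line to line. Put

$$\Gamma(s)=\int_t^s\Big(\mu-\frac{\sigma^2}2\Big)dv+\int_t^s\sigma\,dw,\qquad A(s)=\int_t^sU\,dv.$$

Itô's formula gives

$$\ln X(s)=\ln x+\Gamma(s)-A(s)-\int_t^s\kappa X\,dv,\tag{A.1}$$

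$$\frac1{X(s)}=e^{A(s)-\Gamma(s)}\Big(\frac1x+\int_t^s\kappa\,e^{\Gamma(v)-A(v)}dv\Big).\tag{A.2}$$

By (A.2), $X$ increases when $x$ is raised or when $U$ or $\kappa$ is lowered. In particular $V$ is nondecreasing in $x$. If $X^0$ and $X^M$ correspond to $U\equiv0$ and $U\equiv M$, then

$$X^M\le X\le X^0\le xe^{\Gamma}.$$

Since $\kappa$ is bounded below, Itô's formula gives $\sup_s\mathbb EX^0(s)^2\le K(1+x^2)$. Hence $0\le V\le K(1+x)$, and by (A.1) the quantity $\mathbb E|\ln X(s)|$ grows at most linearly in $s$.

Suppose that $\kappa$ equals a parameter $\kappa_\infty$ for a positive length of time immediately after a stopping time $\tau$. By (A.2), $X^0(s)\downarrow0$ for all $s>\tau$ as $\kappa_\infty\uparrow\infty$. By dominated convergence,

$$\mathbb E\int_\tau^\infty e^{-\delta(s-t)}X^0(s)\,ds\longrightarrow0,\qquad\text{uniformly for bounded }x.\tag{A.3}$$

A one-dimensional equation with bounded Borel drift and a continuous, bounded, uniformly positive diffusion coefficient depending only on time has a pathwise unique strong solution (Zvonkin 1974). We apply this to $\ln X$ between the jumps of $\alpha$, after localization. The bounds above exclude explosion. Hence every Borel feedback rule with values in $[0,M]$ defines a strategy.

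Let $\mathcal L$ be the generator of $(s,X^0(s),\alpha(s))$.

**Lemma A.1.** *For each $k$ and $p<\infty$ we have $V(\cdot,\cdot,k)\in W^{1,2}_{p,\rm loc}$, and $V,V_x$ are continuous. With $S=Px-c-xV_x$,*

$$(\mathcal L-\delta)V+MS^+=0\quad\text{a.e.},\tag{A.4}$$

*and every strategy satisfies*

$$V-J(U)=\mathbb E\int_t^\infty e^{-\delta(s-t)}\big(MS^+-SU\big)ds.\tag{A.5}$$

*In particular, the feedback $M\mathbf 1\{S>0\}$ is optimal.*

*Proof.* Use the variables $(t,y)=(t,\ln x)$ and fix $p>3$. On $(-N,N)^2$ the system (A.4) is uniformly parabolic with continuous leading coefficients, and its other terms are globally Lipschitz in $(V,V_y)$.

For linear equations of this kind, a right-hand side in $L^p$ and zero terminal and lateral data give a unique $W^{1,2}_p$ solution, with global and interior estimates (Ladyženskaja et al. 1968, Chapter IV, §§9–10). The contraction principle therefore gives a solution $V^N$ of (A.4) on the square with zero data. Define $S^N$ from $V^N$.

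Let $\tau_N$ be the exit time from the square. Itô's formula holds for $W^{1,2}_p$ functions of nondegenerate processes (Krylov 1980, Theorem 2.10.1), and yields

$$V^N=\mathbb E\int_t^{\tau_N}e^{-\delta(s-t)}\big[(PX-c)U+M(S^N)^+-S^NU\big]ds.$$

Thus $V^N$ is the value of the problem stopped at $\tau_N$, attained by $M\mathbf 1\{S^N>0\}$. Since $X^M\le X\le X^0$, we have $\tau_N\to\infty$ uniformly in $U$. It follows that $0\le V^N\le K(1+x)$ and $V^N\to V$.

The interior estimates bound $V^N$ in $W^{1,2}_{p,\rm loc}$. As $p>3$, both $V^N$ and $V^N_y$ converge locally uniformly. This proves the regularity and (A.4).

For (A.5), apply Itô's formula to $V$ up to time $\tau_N\wedge s$. Let $N\to\infty$ and then $s\to\infty$, using the linear growth of $V$. ∎

**Lemma A.2.** *Let $X,X'$ solve (A.1) under the same feedback rule, nondecreasing in the stock, and along the same path of $\alpha$. Suppose $x\le x'$, and that $\Gamma'-\Gamma$ is absolutely continuous and nondecreasing. Then $X\le X'$ and $U\le U'$.*

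*Proof.* The function $\ln X'-\ln X$ is absolutely continuous and initially nonnegative. By (A.1), its derivative is nonnegative a.e. on the set where it is negative. ∎

**Lemma A.3.** *Keep $\sigma$ and $M$ fixed. Let the coefficient processes $\mu^j,\kappa^j,P^j,c^j$ be uniformly bounded, with $\kappa^j$ uniformly positive. Suppose they converge to $\mu,\kappa,P,c$ in measure on $[t,s]\times\Omega$ for every $s$. Then $\sup_U|J^j(U)-J(U)|\to0$, uniformly for bounded $x$.*

*Proof.* Use the same process $U$ in both models. The difference $D=\ln X^j-\ln X$ satisfies

$$\dot D=(\mu^j-\mu)-(\kappa^j-\kappa)X-\kappa^j(X^j-X).$$

The last term has the sign of $-D$. Hence

$$|D(s)|\le\Delta_j(s):=\int_t^s\big(|\mu^j-\mu|+|\kappa^j-\kappa|X^0\big)dv.$$

This bound does not involve $U$ and tends to zero in probability. Moreover $|X^j-X|\le(X^j+X)\min(1,\Delta_j)$. The second moment bound, the Cauchy–Schwarz inequality and dominated convergence finish the proof. ∎

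## Appendix B. Guarantees for threshold strategies

*Proof of Theorem 2.2(a).* Apply Itô's formula to $e^{-\delta(s-t)}c\ln X(s)$ and let $s\to\infty$. This gives

$$J+c(t,k)\ln x=\mathbb E\int_t^\infty e^{-\delta(s-t)}\Big[P\,UX-\eta\ln X+c\kappa X-c\Big(\mu-\frac{\sigma^2}2\Big)\Big]ds.\tag{B.1}$$

The integrand is linear in the catch $UX$. Since $\eta\le0$, its remaining part is concave and nondecreasing in $X$.

Take initial stocks $x_1,x_2$, strategies $U_1,U_2$ and the resulting populations $X_1,X_2$. Put

$$\bar X=\frac{X_1+X_2}2,\qquad H=\frac{U_1X_1+U_2X_2}2.$$

Solve pathwise the equation

$$\dot D=\kappa\frac{X_1^2+X_2^2}{2\bar X}-\kappa\bar Xe^D+\frac H{\bar X}\big(1-e^{-D^+}\big),\qquad D(t)=0.$$

The right side is bounded above on bounded time intervals, and is nonnegative when $D\le0$. So $D$ exists for all time and $D\ge0$.

The process $X=\bar Xe^D\ge\bar X$ solves (2.1) from $(x_1+x_2)/2$ with the admissible effort $U=H/X$. Its catch is the average of the two catches, and its stock is at least the average stock. By (B.1) and continuity, $G=V+c\ln x$ is concave.

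Since $S=x(P-G_x)$, the set $\{x:S(t,x,k)>0\}$ is an interval $(\theta(t,k),\infty)$, with $\theta$ Borel and periodic. Lemma A.1 completes the proof. ∎

*Proof of Proposition 3.1.* The cost $C$ lies above its chord and agrees with it at the endpoints. The chord equals $cu$ plus a term independent of $u$. It therefore suffices to find an optimal strategy of the stated form for the cost $cu$.

Lemma A.1 holds with $MS^++M'S^-$ in place of $MS^+$, and with the maximally stocked population in place of $X^0$ as an upper bound. In the preceding proof, $-M'\bar X\le H\le M\bar X$ and $X\ge\bar X$, so $H/X$ is still admissible. The rest is unchanged. ∎

*Proof of Theorem 2.4.* Fix the initial condition and a strategy $U$, with population $X$. For $z>0$ put

$$F(z)=\mathbb E\int_t^\infty e^{-\delta(s-t)}\frac{(PX-c)^+}c\,U\,\mathbf 1\{c\ge z\}\,ds.$$

We claim that $zF(z)\le V_{\rm th}$.

Consider the auxiliary model with the same dynamics, the constant cost $z$ and the price $P_z=(z/c)P\,\mathbf 1\{c\ge z\}$. Call its value $V^z$. The strategy $U\mathbf 1\{c\ge z,\ PX\ge c\}$ is at most $U$, so its population is at least $X$. Hence $V^z\ge zF(z)$.

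The auxiliary model has $\eta=-\delta z<0$. By the proof of Theorem 2.2(a), it has an optimal threshold strategy, which harvests only where $P_zx-z>xV^z_x\ge0$. At such points $c\ge z$, and

$$Px-c=\frac cz\,(P_zx-z)\ge P_zx-z.$$

This strategy thus earns at least $V^z$ in the original model, which proves the claim.

Now

$$J(U)\le\int_0^{\bar c}F(z)\,dz=\underline c\,F(\underline c)+\int_{\underline c}^{\bar c}F(z)\,dz\le\big(1+\ln(\bar c/\underline c)\big)V_{\rm th}.$$

If $c$ takes $n$ values, the first integral equals $\sum_i(c_i-c_{i-1})F(c_i)$ with $c_0=0$. The claim then gives the second bound. ∎

This last summation is the one used in auction theory to compare a single posted price with the total value; see Goldberg et al. (2001). The weights in Appendix D are modeled on the associated equal-revenue examples.

## Appendix C. Failure of the threshold form

Here $P\equiv1$. As in Spence & Starrett (1975) and Reed (1979), we integrate the profit per unit of stock. Put

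$$\Psi(s,x,k)=x-c-c\ln(x/c)\ge0.$$

Then $x\Psi_x=x-c$, and

$$(\mathcal L-\delta)\Psi=-\eta\ln x+(\mu-\delta+c\kappa)x-\kappa x^2+\psi(s,k),\tag{C.1}$$

where $\psi$ is bounded and depends on neither $x$ nor $\kappa$.

### C.1. Proof of Theorem 2.3

Take $t_0=0$, and write $\eta_0=\eta(0,k_0)$ and $c_0=c(0,k_0)$. Let $\mathcal X$ be the compact set of initial stocks in the statement. The map $\xi$ is continuous on $\mathcal X$.

**Step 1: a finite-dimensional problem.** For $0\le i\le n$ let

$$\Pi_i(z)=\eta_0\Big[-\ln z+\Big(\frac1{\rho_i}+\frac1{b_i}\Big)z-\frac{z^2}{2\rho_ib_i}\Big],$$

with $\rho_i<b_i$ to be chosen. Since $z\Pi_i'(z)=-\eta_0(1-z/\rho_i)(1-z/b_i)$, this function is strictly increasing on $[\rho_i,b_i]$ and strictly decreasing on either side.

Take $\rho_0=\underline c/4$. For $i\ge1$, the difference $\Pi_i(a_i)-\Pi_i(b_{i-1})$ is positive if $\rho_i=b_{i-1}$ and negative if $\rho_i=a_i$. Choose $\rho_i\in(b_{i-1},a_i)$ so that it vanishes.

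For $\gamma>0$ put $l_i=\gamma^i/\sum_{j=0}^n\gamma^j$. Let $F^*(x)$ be the maximum of

$$F(z_0,\dots,z_n)=\sum_il_i\Pi_i(z_i)\qquad\text{subject to}\qquad\rho_0\le z_0\le\dots\le z_n\le x.$$

Consider a sequence along which $\gamma\to0$, the initial stocks converge to some $x\in\mathcal X$, and maximizers converge to $\bar z$. Then $\bar z_i$ maximizes $\Pi_i$ on $[\bar z_{i-1},x]$, where $\bar z_{-1}=\rho_0$. To see this, replace $z_i,\dots,z_n$ by any common feasible value, divide the change in $F$ by $l_i$, and pass to the limit.

It follows that $\bar z_0=b_0$. Inductively, if $x\le b_{i-1}$ then $\bar z_i=\bar z_{i-1}$. If $x>b_{i-1}$ then $\bar z_{i-1}=b_{i-1}$, and $\bar z_i$ equals $b_{i-1}$ when $x<a_i$ and $\min(x,b_i)$ when $x>a_i$. Hence $\bar z_n=\xi(x)$.

We may therefore fix $\gamma$ so that, for all $x\in\mathcal X$, every maximizer has $z_0\ge(b_0+\bar c)/2$ and $|z_n-\xi(x)|<\varepsilon$. By compactness there is $g>0$ such that

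$$F(z)\le F^*(x)-2g\quad\text{for all }x\in\mathcal X\text{ and all feasible }z\text{ with }|z_n-\xi(x)|\ge\varepsilon.\tag{C.2}$$

**Step 2: the model.** For small $\tau>0$, divide $[0,\tau)$ into consecutive intervals $I_n,I_{n-1},\dots,I_0$, in this order, with $|I_i|=l_i\tau$. Let $t_1$ be the midpoint of $I_n$. On $I_i$, in every regime, set

$$\kappa=\frac{\eta_0}{2\rho_ib_i},\qquad\mu=\delta-c_0\kappa+\eta_0\Big(\frac1{\rho_i}+\frac1{b_i}\Big).$$

Put

$$\omega=\sup_{s\le\tau}\mathbb E\big|e^{-\delta s}\eta(s,\alpha(s))-\eta_0\big|,\qquad L=(\omega+\tau)^{-1/2},\qquad M=L/\tau.$$

As $\tau\to0$ we have $L\to\infty$, $L\omega\to0$ and $L\tau\to0$.

On $[\tau,T)$ take $\mu$ large enough for persistence. Then use (A.3) to take $\kappa$ so large there that no strategy earns more than $\tau^2$ after time $\tau$. Extend the coefficients periodically. All estimates below are uniform in $U$ and in $x\in\mathcal X$.

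Let $z(s)=xe^{-A(s)}$. By (A.2), on $[0,\tau]$ we have

$$|\ln X-\ln z|\le Z:=\sup_{[0,\tau]}|\Gamma|+\ln\Big(1+x\int_0^\tau\kappa e^\Gamma ds\Big).$$

For every $p<\infty$, $\|Z\|_p=O(\sqrt\tau)$ and $\|e^Z\|_p=O(1)$. In particular $\mathbb P\{Z>\zeta\}=O(\tau^p)$ for every $p$ and every fixed $\zeta>0$. Also $z\le x$ and $|\ln z|\le K+L$.

Apply Itô's formula to $e^{-\delta s}\Psi$. On $I_i$, the discounted sum of the first three terms of (C.1) differs from $\Pi_i(z(s))$ by $O(L\omega)+o(1)$ in $L^1$. Therefore

$$\mathbb E\int_0^\tau e^{-\delta s}(X-c)U\,ds=B+\mathbb E\big[H-e^{-\delta\tau}\Psi_\tau\big]+o(\tau).\tag{C.3}$$

Here $B$ does not depend on $U$, and

$$H=\sum_i\int_{I_i}\Pi_i(z(s))\,ds,\qquad\Psi_\tau=\Psi(\tau,X(\tau),\alpha(\tau)).$$

**Step 3: a good strategy.** Let $(z_i)$ maximize $F$. At the start of each $I_i$, use full effort until $z(s)=z_i$ and then pause. This takes time $O(\tau/L)$. At $\tau'=\tau-\tau/\sqrt L$, compute the amount

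$$\min\Big\{\sqrt L,\ \ln^+\frac{X(\tau')}{c(\tau',\alpha(\tau'))}\Big\}$$

and spread this total effort evenly over $[\tau',\tau]$. Do not harvest afterwards. The total effort is at most $K+Z$, so $\mathbb EH=\tau F^*(x)+o(\tau)$.

Fix $\zeta>0$ with $e^{-\zeta}(b_0+\bar c)/2>\bar c$. On $\{Z\le\zeta\}$ and for small $\tau$, the final effort equals $\ln(X/c)$ evaluated at $\tau'$. On this event, by (A.1), the value of $\ln(X/c)$ at $\tau$ is the increment over $[\tau',\tau]$ of

$$\Gamma-\int_0^{\,\cdot}\kappa X\,ds-\ln c.$$

This increment has mean square $O(\tau-\tau')=o(\tau)$. On the same event $X$ stays in a fixed compact subset of $(0,\infty)$, so $\Psi_\tau\le K\ln^2(X/c)$. The complementary event contributes $o(\tau)$ by the Cauchy–Schwarz inequality. Hence $\mathbb E\Psi_\tau=o(\tau)$, and

$$V\ge B+\tau F^*(x)-o(\tau).\tag{C.4}$$

**Step 4: an arbitrary strategy.** Let $\mathcal E=\{|z(t_1)-\xi(x)|\ge\varepsilon\}$.

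Suppose first that $z(\tau)\ge\rho_0$. Then $H/\tau$ is the average of $F(z(s_0),\dots,z(s_n))$ over $s_i\in I_i$, and all these vectors are feasible. So $H\le\tau F^*(x)$. On $\mathcal E$, monotonicity of $z$ gives $|z(s)-\xi(x)|\ge\varepsilon$ on half of $I_n$. By (C.2), $H\le\tau(F^*(x)-g)$ there.

Suppose next that $z(\tau)<\rho_0$. We always have $H\le K\tau(1+L)=o(1)$. If $Z\le\ln2$, then $X(\tau)\le\underline c/2$, so $\Psi_\tau\ge\underline c(\ln2-\frac12)>0$. For small $\tau$ this gives $H-e^{-\delta\tau}\Psi_\tau\le\tau(F^*(x)-g)$. The event $\{Z>\ln2\}$ contributes at most $o(\tau)$.

Combining these bounds with (C.3) and (C.4), we obtain

$$J(U)\le V-g\tau\,\mathbb P(\mathcal E)+o(\tau).$$

Fix $\tau<\varepsilon$ so small that every strategy within $g\tau\varepsilon/2$ of the optimum has $\mathbb P(\mathcal E)<\varepsilon$. By Lemma A.3 we can mollify $\mu$ and $\kappa$ while changing every $J(U)$ by less than $g\tau\varepsilon/4$. Mollification preserves persistence. Optimal strategies of the smooth model are within $g\tau\varepsilon/2$ of the original optimum, and the theorem follows. ∎

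### C.2. Proof of Theorem 2.2(b)

Apply Theorem 2.3 with $n=1$ and small $\varepsilon$ to the stocks $x=(b_0+a_1)/2$ and $x'=b_1>x$. With probability greater than $1-2\varepsilon$, the optimal cumulative efforts at time $t_1$ are close to $\ln(x/b_0)>0$ and to $0$, respectively. By Lemma A.2, they cannot come from one threshold strategy. This proves the first assertion.

Now let $\sigma$ and $c$ be independent of time, and suppose $\eta_0=\eta(1)>0$. Then $q=-q_{11}>0$. For a large number $x_1$ take

$$\mu(1)=\delta+1/x_1,\qquad\kappa(1)=\kappa_1\le1/x_1.$$

In all other regimes take $\kappa=\kappa_\infty$, and a fixed $\mu$ large enough to give persistence for every $x_1$. The constants $K,K_1$ below do not depend on $x_1,\kappa_1,\kappa_\infty$ or $M$. Let $\tau_1$ be the first time that $\alpha\ne1$.

Put $\Phi=\Psi\,\mathbf 1\{x\ge c\}$, $\Pi=(\mathcal L-\delta)\Phi$ and $D=V-\Phi$. The function $\Phi$ is $C^1$ with bounded second derivative, $0\le\Phi\le x$, and

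$$\Pi=(x-c)^+(\mu-\kappa x)+\tfrac12\sigma^2c\,\mathbf 1\{x>c\}+Q\Phi-\delta\Phi\le Kx.$$

By (C.1),

$$\Pi(x,1)\le-\eta_0\ln x+x/x_1+K\qquad\text{for }x>\bar c.\tag{C.5}$$

In particular $\Pi(x,1)\le K+x/x_1$ for all $x$.

**Upper bound on $D$.** Since $x-c\le x\Phi_x$, Itô's formula gives $J\le\Phi+\mathbb E\int_0^\infty e^{-\delta s}\Pi\,ds$. Also $\mathbb E\int_0^{\tau_1}e^{-\delta s}X^0ds\le x/(q-1/x_1)$. For $x\le2x_1$ and every $k$ it follows that

$$D(x,k)\le K+K\,\mathbb E\int_{\tau_1}^\infty e^{-\delta s}X^0ds.$$

By (A.3) there is a constant $K_1\ge1$ such that $D\le K_1$ on $(0,2x_1]\times\mathcal M$, for all $M$, once $\kappa_\infty$ is large.

**Lower bounds on $D$.** Spend the total effort $\ln^+(X/c)$ as fast as possible, starting either at time $0$ or at time $\tau_1$. By Fatou's lemma,

$$\lim_{M\to\infty}V(x,1)\ge\max\big\{\Phi(x,1),\ \mathbb Ee^{-\delta\tau_1}\Phi(X^0(\tau_1),\alpha(\tau_1))\big\}.$$

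As $V$ increases with $M$, Dini's theorem gives $D(\cdot,1)\ge-1$ on $[x_1,2x_1]$ for large $M$.

We have $\Phi\ge x-K(1+\ln^+x)$ and $\mathbb Ee^{-\delta\tau_1+\Gamma(\tau_1)}=q/(q-1/x_1)$. As $\kappa_1\downarrow0$, the second entry of the maximum therefore tends to a limit that is at least

$$x+\frac{x}{qx_1}-K(1+\ln^+x).$$

Choose in turn $x_2>2x_1$ large, $\kappa_1$ small, $\kappa_\infty$ large and $M$ large. We obtain

$$|D(\cdot,1)|\le K_1\ \text{ on }[x_1,2x_1],\qquad D(x_2,1)>K_1.$$

**The sign of $S$.** For $x>\bar c$ we have $S=-xD_x$. Hence $S(x'',1)<0$ at some $x''>2x_1$.

Suppose that $S(\cdot,1)\le0$ throughout $[x_1,2x_1]$. By (A.4), (C.5) and the upper bound on $D$ in the other regimes, the function $D=D(\cdot,1)$ then satisfies

$$\tfrac12\sigma^2(1)x^2D''+x\big(\mu(1)-\kappa_1x\big)D'-(\delta+q)D\ge\eta_0\ln x_1-K$$

a.e. on this interval. Multiply by $\chi(x/x_1)/x_1$, where $\chi$ is a fixed smooth probability density with compact support in $(1,2)$, and integrate by parts. Since $\kappa_1x_1\le1$, the left side becomes at most $KK_1$. This is impossible if $x_1$ was chosen large enough.

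Thus $S(x',1)>0>S(x'',1)$ for some $x'<x''$. At each time, a threshold strategy takes the wrong action in regime $1$ either near $x'$ or near $x''$. By Girsanov's theorem, the law of $(X(s),\alpha(s))$ is equivalent to the unharvested law, which charges every nonempty open set for $s>0$. By (A.5), every threshold strategy is strictly suboptimal. ∎

## Appendix D. The lower bound

Fix $\lambda>1$ and levels $0=\ell_1<\dots<\ell_n$. Put

$$c_i=e^{\lambda\ell_i},\qquad P_i=e^{(\lambda-1)\ell_i},\qquad\text{so that}\qquad P_ix-c_i=c_i\big(xe^{-\ell_i}-1\big).$$

Define

$$\phi(m)=\int_0^{m^+}(e^{m-a}-1)\,da=(e^m-1-m)\mathbf 1\{m>0\},\qquad f(m)=e^{-\lambda m}\phi(m).$$

Fishing a stock $e^y$ instantly down to $e^{\ell_i}$, at price $P_i$ and cost $c_i$, earns $c_i\phi(y-\ell_i)$. Direct integration gives

$$\int_{\mathbb R}f=\frac1{\lambda^2(\lambda-1)}.$$

The next lemma says that if the effort increases with the stock, then $n$ seasons are worth no more than one.

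**Lemma D.1.** *Let $0\le t_0<\dots<t_n$. Let $u(s,y)\ge0$ be bounded, measurable, and nondecreasing in $y$ outside a fixed null set of values of $y$. Put $A(s,y)=\int_0^su(v,y)\,dv$. Then*

$$\int_{\mathbb R}e^{-\lambda y}\sum_{i=1}^nc_i\int_{t_{i-1}}^{t_i}\big(e^{y-\ell_i-A(s,y)}-1\big)^+u(s,y)\,ds\,dy\le\int_{\mathbb R}f.$$

*Proof.* In the $i$-th term substitute $y=\ell_i+m$. The weight $c_ie^{-\lambda y}$ becomes $e^{-\lambda m}$ for every $i$.

Fix $m$ such that no $\ell_i+m$ lies in the null set. Define $\tilde u(s)=u(s,\ell_i+m)$ on $[t_{i-1},t_i)$, and $\tilde A(s)=\int_{t_0}^s\tilde u\,dv$. The levels increase with time and $u$ increases with $y$. Hence $\tilde A(s)\le A(s,\ell_i+m)$ on $[t_{i-1},t_i)$. The sum of the time integrals is therefore at most

$$\int_{t_0}^{t_n}\big(e^{m-\tilde A(s)}-1\big)^+d\tilde A(s)\le\phi(m).$$

Integrating against $e^{-\lambda m}dm$ gives the result. ∎

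*Proof of Theorem 2.5.* We first construct a model with $V>rV_{\rm th}$ for any $r>0$ satisfying

$$r\int f<\int\max_if(y-\ell_i)\,dy.\tag{D.1}$$

**Step 1: a model without switching.** By monotone convergence, we can choose $v>0$ so large that

$$r\int f<\int e^{-y^2/(2v)}\max_if(y-\ell_i)\,dy.\tag{D.2}$$

Let $t_0=T/2$ and $\sigma^2=v/t_0$. For $0<h<T/(4n)$ put $t_i=t_0+ih$ and $M=h^{-3/2}$. Define the coefficients over one period as follows.

| Time | $\mu-\sigma^2/2$ | $\kappa$ | $P$ | $c$ |
|---|---|---|---|---|
| $[0,t_0)$ | $-\lambda\sigma^2$ | $h$ | $h^2$ | $1$ |
| $[t_{i-1},t_i)$, $1\le i\le n$ | $-\lambda\sigma^2$ | $h$ | $P_i$ | $c_i$ |
| $[t_n,T)$ | $4\lambda\sigma^2$ | $\kappa_\infty$ | $h^2$ | $1$ |

This model is persistent. Start it from $X(0)=1$. By (A.3), choose $\kappa_\infty$ so that no strategy earns more than $h$ after $t_n$. Before $t_0$, every strategy earns at most $KMh^2=K\sqrt h$.

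The variable $Y=\Gamma(t_0)=\sigma w(t_0)-\lambda v$ has density

$$\Lambda\,e^{-\lambda y}e^{-y^2/(2v)},\qquad\Lambda=(2\pi v)^{-1/2}e^{-\lambda^2v/2}.$$

**Step 2: the optimal value.** At time $t_0$, select an index $i$ maximizing $c_i\phi(Y-\ell_i)$. Spread the total effort $\min\{(Y-\ell_i)^+,Mh\}$ evenly over $[t_{i-1},t_i)$, and do not harvest otherwise.

As $h\to0$, (A.2) shows that the discounted profit converges almost surely to $e^{-\delta t_0}\max_ic_i\phi(Y-\ell_i)$. It is bounded below by $-c_nY^+$. Fatou's lemma gives

$$\liminf_{h\to0}V\ge\Lambda e^{-\delta t_0}\int e^{-y^2/(2v)}\max_if(y-\ell_i)\,dy.\tag{D.3}$$

**Step 3: threshold strategies.** Write

$$w(s)=\beta(s)+\frac{s\wedge t_0}{t_0}\,w(t_0).$$

The process $\beta$ is independent of $Y$. For use in Step 4, we allow strategies to depend also on a Markov chain $\alpha$ independent of $w$. Call a strategy *increasing* if, for almost every $(\beta,\alpha)$, it has the form $u(s,Y)$ with $u$ as in Lemma D.1.

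Raising $Y$ with $(\beta,\alpha)$ fixed adds a nondecreasing, absolutely continuous function to $\Gamma$. By Lemma A.2 and Fubini's theorem, every threshold strategy is increasing. This holds in any model with the same constant $\sigma$, and for any feedback that is nondecreasing in the stock.

Let $\zeta=\sup_{[t_0,t_n]}|\Gamma-Y|$. On $[t_{i-1},t_i)$ we have $X\le e^{Y+\zeta-A}$, and hence

$$P_iX-c_i\le c_i\big(e^{Y-\ell_i-A}-1\big)^++P_ne^Y(e^\zeta-1)e^{-A}.$$

Since $\int e^{-A}dA\le1$, the last term contributes at most $P_n\mathbb E[e^Y(e^\zeta-1)]$ to $J$. This tends to zero with $h$.

For the first term, condition on $(\beta,\alpha)$, bound the density of $Y$ by $\Lambda e^{-\lambda y}$, and apply Lemma D.1. We obtain

$$\limsup_{h\to0}\ \sup_{U\text{ increasing}}J(U)\le\Lambda e^{-\delta t_0}\int f.\tag{D.4}$$

By (D.2)–(D.4), we can fix $h$ and a number $a>0$ such that

$$J(U)\le a\ \text{ for every increasing }U,\qquad J(U^*)>ra\ \text{ for some }U^*\text{ adapted to }w.\tag{D.5}$$

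This implies $V>rV_{\rm th}$. After a slight increase of $a$, property (D.5) survives any sufficiently small uniform change in $J$.

**Step 4: constant price, and removal of the seasons.** By Lemma A.3 we may mollify $\mu,\kappa,P$, and in part (a) also $c$, while keeping (D.5) and persistence. Next take $PX$ as the state variable. It solves (2.1) with coefficients $\mu+P'/P$ and $\kappa/P$, and its price is $1$. Neither $J(U)$ nor the stochastic growth rate changes. This gives the model without switching.

For the model without seasons, let $\alpha$ run cyclically through $1,\dots,N$ at rate $N/T$, starting from $1$. In regime $k$, use the coefficients that the preceding model has at time $kT/N$.

By the law of large numbers, the coefficient processes converge in probability to the periodic ones at every continuity time, as $N\to\infty$. Lemma A.3 therefore preserves (D.5) for large $N$. The stochastic growth rates converge as Riemann sums, so persistence is preserved too. Threshold strategies of the new model are increasing by Step 3, and again $V>rV_{\rm th}$.

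**Step 5: choice of the levels.** For (b), take $\lambda=2$ and let all the gaps $\ell_{i+1}-\ell_i$ tend to infinity. The right side of (D.1) tends to $n\int f$, so every $r<n$ is allowed.

For (a), space the levels evenly in $[0,\ell]$, where $\ell=(\ln R)/\lambda$. Then $c_n/c_1=R$. As $n\to\infty$, Fatou's lemma shows that the lower limit of the right side of (D.1) is at least

$$\int\sup_{0\le z\le\ell}f(y-z)\,dy\ge\int f+\ell\,f(2/\lambda).$$

For this inequality, take $z=0$ when $y<2/\lambda$, take $z=\ell$ when $y>2/\lambda+\ell$, and take $z=y-2/\lambda$ in between.

Since $\phi(m)\ge m^2/2$ for $m\ge0$, we have $f(2/\lambda)\ge2e^{-2}/\lambda^2$. Therefore (D.1) holds for large $n$ whenever

$$r<1+2e^{-2}\Big(1-\frac1\lambda\Big)\ln R.$$

Choosing $\lambda$ large completes the proof. ∎
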